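# Consistency Analysis of Mean Shift without the Morse Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—The mean shift (MS) algorithm climbs a kernel density estimate (KDE) in order to find where a gradient line of the unknown density ends. Existing consistency theorems assume that the density has non-degenerate critical points. This study removes that assumption for compactly supported kernels such as the biweight kernel. Let $n$, $h$, and $d$ be the sample size, bandwidth, and dimension. First, if $\log n\ll nh^{d+2}\lesssim(\log n)^2$, the algorithm is consistent for every $C^2$ density vanishing at infinity and from every initial point of positive density, even when the gradient line ends at a saddle. Second, for $d\ge2$, consistency at the modes of all analytic densities, isolated or not, holds if and only if $nh^{d+2}/\log n\to\infty$ and $nh^{d+6}/\log n\to0$. Both results rest on the fact that spurious modes of the KDE stop the algorithm at the right place.

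## 1 Introduction

The mean shift (MS) algorithm [2], [3], [4] is a standard tool for clustering, image segmentation, and mode estimation. It implements a proposal of Fukunaga and Hostetler [2]: move each observation along the gradient of the density, and group the observations by their destinations. As the density is unknown, the algorithm climbs a kernel density estimate (KDE) instead.

Two things are needed to justify this procedure. The iterates must converge for a fixed sample, and their limit must approach the true destination as the sample grows. Yamasaki and Tanaka [1] established the first for a large class of kernels. Using the Łojasiewicz inequality, they dispensed with the assumptions that the critical points of the KDE are isolated or non-degenerate. The second property, consistency, is still known only under non-degeneracy assumptions on the true density [6], [7]. These exclude rings of modes, flat tops, and shoulders.

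In this paper we ask whether non-degeneracy is needed for consistency. Accuracy of the KDE cannot settle the question. The algorithm runs for an unlimited time, so an arbitrarily small error may carry it past a shoulder or along a ring of modes. We show that sampling noise prevents this when the bandwidth is suitably chosen.

Theorem 1 gives bandwidths for which the MS algorithm is consistent with no assumption on the critical points. Theorem 2 determines exactly the bandwidths for which it is consistent at modes having the Łojasiewicz property. That range contains the usual choices $h\asymp n^{-1/(d+4)}$ and $h\asymp n^{-1/(d+6)}$, and it has an upper end that does not exist for non-degenerate modes.

Section 2 describes the algorithm, and Section 3 discusses earlier work. Section 4 collects facts on gradient lines. Section 5 states the results, and Section 6 lists the remaining questions. The proofs are in the supplementary material.

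## 2 MS Algorithm

Let $x_1,\dots,x_n\in\mathbb R^d$ be drawn independently from a density $p$, and let $h=h_n\to0$ be deterministic. The KDE is
$$f(y):=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{y-x_i}{h}\Big).$$
The following two assumptions are in force throughout.

**Assumption 1.** *The kernel $K(u)=\hat K(\|u\|^2/2)$ integrates to one and has a convex, non-increasing profile $\hat K$. It is subanalytic and has a Lipschitz-continuous gradient. It is positive on the open unit ball and zero elsewhere.*

**Assumption 2.** *The density $p$ is of class $C^2$ and tends to zero at infinity.*

Assumption 1 consists of Assumptions 1–4 of [1] and compact support. It covers the biweight kernel $K(u)\propto\{(1-\|u\|^2)_+\}^2$ and the triweight kernel.

Put $\check K:=-\hat K'$ and $\check f(y):=(nh^d)^{-1}\sum_i\check K(\|y-x_i\|^2/(2h^2))$. Starting from $y_1=x$, the MS algorithm iterates
$$y_{t+1}=y_t+\frac{h^2}{\check f(y_t)}\nabla f(y_t),\tag{1}$$
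with $y_{t+1}=y_t$ if $\check f(y_t)=0$. The new iterate is a weighted mean of the data within distance $h$ of $y_t$, so $\|y_{t+1}-y_t\|\le h$. Convexity and $\hat K(1/2)=0$ give $\check f\ge2f$.

**Proposition 1** ([1, Section 2 and Theorem 2]). *For any finite data set and any $x$, the sequence $(y_t)$ converges to a critical point $\bar y=\bar y(x)$ of $f$. For $r\in[0,1]$,*
$$f\big(y_t+r(y_{t+1}-y_t)\big)\ge f(y_t)+\Big(r-\frac{r^2}2\Big)\|\nabla f(y_t)\|\,\|y_{t+1}-y_t\|.\tag{2}$$

The right-hand side of (2) is the quadratic minorizer of [1], evaluated along the step.

The initial point $x$ is fixed and satisfies $p(x)>0$. All our results also hold when $x_1$ is replaced by $x$, which covers initialization at a data point. We write "w.h.p." for "with probability tending to one".

## 3 Related Work

Convergence for a fixed sample is reviewed in [1]. The population target of MS clustering was formalized by Chacón [5]. Arias-Castro, Mason, and Pelletier [6] bounded the error in estimating a gradient line that ends at a non-degenerate mode. Their result for the KDE assumes $nh^{d+6}/\log n\to\infty$. Arias-Castro and Qiao [7] proved consistency of the MS algorithm itself for Morse densities, that is, densities whose critical points are all non-degenerate. These are the closest earlier results.

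The clustering error bounds of [8], [9] also rest on the Morse assumption. For a known density, [10, Section 4.2] discusses isolated degenerate modes and flat tops. Spurious modes of an undersmoothed KDE have been counted, for example in [11], [12], but such counts do not tell whether a given trajectory meets one. We know of no earlier consistency theorem for the MS limit when the destination is a non-isolated mode or is not a mode.

Several ideas below come from other areas.

- Small oscillations of a potential are known to act like friction on its gradient flow [16].
- Local modification of a random configuration [17] and the Peierls argument are standard in percolation.
- We compare trajectories through the evolution variational inequality for gradient flows [18].
- Motion in a random field with a dominant drift was studied in [19], [20]. Lemma S5 follows their general viewpoint, and in particular the analysis in [20] of the environment seen from the particle.
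- A drift along a manifold of optima, driven by the trace of the Hessian, is known for stochastic gradient descent [21]. It is analogous to Proposition 5.

## 4 Preliminaries: Gradient Lines and Łojasiewicz Property

The *gradient line* from $x$ is the solution of $\dot\gamma=\nabla p(\gamma)$ with $\gamma(0)=x$. It stays in the compact set $\{p\ge p(x)\}$, and
$$\int_0^\infty\|\nabla p(\gamma(\tau))\|^2d\tau\le\sup p.\tag{3}$$
Let $\Omega(x)$ be the set of its accumulation points as $\tau\to\infty$. If the line converges, we call its limit the *destination* of $x$. A *mode* is a local maximizer at which $p>0$. It need not be strict.

**Definition 1** (as in [1]). *The density $p$ has the Łojasiewicz property at $z$ if there are $c>0$ and $\theta\in(0,1)$ such that*
$$\|\nabla p(y)\|\ge c\{p(z)-p(y)\}^\theta\tag{4}$$
*for all $y$ near $z$ with $p(y)\le p(z)$.*

The exponent can always be increased, and we take $\theta\ge3/4$.

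**Proposition 2** ([13], [14]). *If $p$ is analytic or subanalytic, then it has the Łojasiewicz property at every point, and every bounded gradient line has finite length.*

Even for an analytic density, destinations other than modes can carry positive probability. For example, if $d=1$ and $p(y)=p(0)+y^3+O(y^4)$, a whole interval of points has the destination $0$. A consistency theorem for clustering must therefore treat such destinations too.

## 5 Main Results: Consistency Theorems for MS Algorithm

### 5.1 Consistency for Every Density and Every Initial Point

**Theorem 1** (Universal consistency). *Assume that $nh^{d+2}/\log n\to\infty$ and that one of the following holds:*

- *(a1) $nh^{d+2}=O((\log n)^2)$;*
- *(a2) $nh^{d+2}=O((\log n)^3)$, and the gradient line from $x$ has finite length.*

*Then $\operatorname{dist}(\bar y(x),\Omega(x))\to0$ in probability. In particular, $\bar y(x)$ converges in probability to the destination of $x$ whenever that destination exists.*

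Under (a1), nothing beyond Assumption 2 is required of $p$. By Proposition 2, the length condition in (a2) is automatic for analytic and subanalytic densities. The theorem applies even when $x$ lies on the boundary between two basins, where the destination is a discontinuous function of $x$.

### 5.2 Exact Bandwidth Range for Modes

When the destination is a mode, the Łojasiewicz property permits much larger bandwidths.

**Theorem 2** (Necessary and sufficient condition). *For $d\ge2$, the following are equivalent.*

- *(b1) $nh^{d+2}/\log n\to\infty$ and $nh^{d+6}/\log n\to0$.*
- *(b2) For every $C^4$ density and every $x$ whose destination $z$ is a mode with the Łojasiewicz property, $\bar y(x)\to z$ in probability.*
- *(b3) For every analytic density and every $x$ whose destination $z$ is a mode, $\bar y(x)\to z$ in probability.*

*The implication from (b1) to (b2) also holds for $d=1$.*

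For $h\asymp n^{-a}$, condition (b1) reads $\frac1{d+6}\le a<\frac1{d+2}$. It does not depend on the Łojasiewicz exponent or on the geometry of the set of modes.

For an isolated mode, sufficiency follows easily from the uniform convergence of $f$ and $\nabla f$, and the second condition in (b1) is not needed. The substance of the theorem is the non-isolated case. There, consistency can fail for every bandwidth with $nh^{d+6}/\log n\to\infty$, which is the regime considered in [6].

**Corollary 1** (Clustering). *Assume $nh^{d+2}/\log n\to\infty$ and (a1). For every $\delta>0$,*
$$\frac1n\#\big\{i:\operatorname{dist}(\bar y(x_i),\Omega(x_i))>\delta\big\}\to0\quad\text{in probability.}$$
*If $p$ is analytic or $C^4$ subanalytic, the same holds under (b1) when only the data points whose destination is a mode are counted.*

**Table 1.** Consistency guarantees for the limit of the MS algorithm.

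| Density | Destination | Bandwidth | Result |
|---|---|---|---|
| Morse | non-degenerate mode | $h\to0$ slowly enough | [7] |
| $C^2$ | any | $\log n\ll nh^{d+2}\lesssim(\log n)^2$ | Thm. 1 |
| analytic or $C^2$ subanalytic | any | $\log n\ll nh^{d+2}\lesssim(\log n)^3$ | Thm. 1 |
| analytic or $C^4$ subanalytic | any mode | (b1), also necessary if $d\ge2$ | Thm. 2 |

### 5.3 Pinning, Tracking, and Sliding

The theorems follow from three propositions. Put
$$N:=nh^d,\qquad L:=\log(1/h),\qquad\sigma:=(nh^{d+2})^{-1/2},\qquad\eta:=\sigma\sqrt L.$$
The random error of $\nabla f$ has typical order $\sigma$ and maximal order $\eta$.

The first proposition says that the algorithm cannot enter new territory on an average slope much smaller than $\eta$.

**Proposition 3** (Pinning). *Let $U\subseteq U_0$ be compact subsets of $\{p>0\}$. Assume $N\to\infty$ and one of the following:*

- *(c1) $nh^{d+4}\to0$;*
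- *(c2) $p$ is of class $C^4$, $nh^{d+3}\ge1$, $nh^{d+6}=O(L)$, and $U$ is a sufficiently small closed ball centered at a mode $z$ with the Łojasiewicz property.*

*There is $c_0=c_0(K,p,U)>0$ with the following property. Let $\delta_n\ge h^{1/2}$ and $G_n\in[1,c_0\sqrt L]$ be deterministic, with $G_n^4=o(N)$. Then w.h.p. there are no $s<t$ such that $y_1,\dots,y_t\in U_0$, $y_s,\dots,y_t\in U$, and*
$$\min_{r\le s}\|y_t-y_r\|\ge\delta_n,\qquad f(y_t)-f(y_s)\le G_n\sigma\delta_n.\tag{5}$$

The second proposition says that the algorithm follows the gradient line with polynomial accuracy, although the error of $\nabla f$ may decay only logarithmically.

**Proposition 4** (Tracking). *Assume $\eta\to0$ and $\eta=h^{o(1)}$. Let $\epsilon>0$, and let $T=T_n=o(L)$ be deterministic with $\|\nabla p(\gamma(\tau))\|\ge\epsilon\eta$ on $[0,T]$. There is $\beta>0$ such that w.h.p. one of the following holds:*

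- *(d1) all iterates lie within $h^\beta$ of $\gamma([0,T])$;*
- *(d2) for some $s$, the iterates $y_1,\dots,y_s$ lie within $h^\beta$ of $\gamma([0,T])$, and $\|y_s-\gamma(T)\|\le h^\beta$.*

These two statements explain Theorem 1. Before an instability of the true flow can act, the algorithm either stops or reaches a place where the slope is a small multiple of $\eta$, and it is pinned there.

The third proposition describes larger bandwidths. The bias of the KDE, which is proportional to $h^2\Delta p$, then overcomes the noise and prevents the algorithm from resting on a manifold of modes.

**Proposition 5** (Sliding). *Let $p$ be of class $C^4$, and let $nh^{d+6}\ge\lambda L$ for a constant $\lambda>0$. Let $\mathcal M$ be a smooth manifold of modes, and assume $\|\nabla p\|\ge c\operatorname{dist}(\cdot,\mathcal M)$ near $z\in\mathcal M$ for some $c>0$. There is a constant $C_0$, depending only on $K$ and an upper bound on $p$, with the following property. If the component of $\nabla\Delta p(z)$ tangent to $\mathcal M$ has norm greater than $C_0/\sqrt\lambda$, then w.h.p. $f$ has no critical point in a fixed neighborhood of $z$.*

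## 6 Conclusion and Future Work

We have shown that non-degeneracy, which [1] removed from the convergence analysis of the MS algorithm, can also be removed from its consistency analysis. One choice of bandwidth works for all smooth densities and all initial points. For modes with the Łojasiewicz property, the admissible bandwidths are characterized exactly.

Three questions remain open. First, we do not know whether the upper limits in (a1) and (a2) are sharp. Second, our proofs use compact support and a Lipschitz-continuous gradient, so they cover neither the Gaussian nor the Epanechnikov kernel. Third, we have not determined the rate at which $\bar y(x)$ approaches a non-isolated destination.

---

## S1 Proofs of Theorems

Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants independent of $n$. The closed ball of center $w$ and radius $r$ is $B(w,r)$. The *path* is the polygonal line through the iterates.

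### Poissonization and Local Coordinates

We prove Propositions 3 and 4, and the bounds (S1) below, with the sample replaced by a Poisson process of intensity $np$, possibly together with the point $x$. The normalization $1/N$ in $f$ is kept.

This is sufficient, because each event concerned is determined by the data in a fixed compact subset of $\{p>0\}$. Such a set has mass $\pi<1$, since $p$ is continuous. Consider $n'\in\{n-1,n\}$ independent points restricted to that set. On configurations of $k$ points, their density with respect to the Poisson law is
$$\frac{\Pr(\mathrm{Poi}(n(1-\pi))=n'-k)}{\Pr(\mathrm{Poi}(n)=n')}\le\frac C{\sqrt{1-\pi}}.$$
Hence statements that hold w.h.p. transfer to the original sample.

Put $r_0:=2\sqrt d$, $R:=10r_0$, $\mathbb B:=B(0,R)$, and $p_h(y):=\int K(u)p(y-hu)\,du$. Around a point $w$ we use the coordinate $u=(y-w)/h$ and write
$$F_w(u):=\sqrt Nf(w+hu),\qquad P_w(u):=\sqrt Np_h(w+hu),\qquad\xi_w:=F_w-P_w.$$
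Thus $\nabla F_w=\nabla f/\sigma$. For a function $\xi$, let $\|\xi\|_*$ be the largest of $\sup|\xi|$, $\sup\|\nabla\xi\|$, and the Lipschitz constant of $\nabla\xi$, all taken on $\mathbb B$.

A *site* is a point of $h\mathbb Z^d$, and its *cell* is the half-open cube of side $h$ centered there. Two sites are *adjacent* if their $\ell^\infty$ distance is $h$. Consecutive iterates lie in equal or adjacent cells. A *site of $U$* is one whose cell meets $U$.

**Lemma S1.** *Let $\Pi$ be a Poisson process with intensity at most $\Lambda$, where $\Lambda\ge1$. Let $S(u)$ be $\sum_{\zeta\in\Pi}K(u-\zeta)$ minus its mean. Then, with constants depending only on $K$,*
$$\Pr\big(\|S\|_*>r\sqrt\Lambda\big)\le C\exp\big(-c\min\{r^2,r\sqrt\Lambda\}\big)\qquad(r>0).$$

*Proof.* The kernel and its first and second partial derivatives (set to zero where undefined) are bounded and globally subanalytic. A definable family in an o-minimal structure has finite VC dimension [22, Chapter 5]. The translates of these functions therefore form a bounded VC-subgraph class.

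For such a class, the sums over $k$ i.i.d. points deviate from their means by more than $a$, in supremum, with probability at most $C\exp(-ca^2/k)$ [23, Theorems 2.6.7 and 2.14.9]. Apply this conditionally on the number $k$ of points in $B(0,R+1)$. The conditional means differ from the means by at most $C|k-\mathbb Ek|$. Moreover, $\mathbb Ek\le C\Lambda$ and $\Pr(|k-\mathbb Ek|>a)\le2\exp(-c\min\{a^2/\Lambda,a\})$. Take $a=cr\sqrt\Lambda$. The bound on the second derivatives controls the Lipschitz constant of $\nabla S$. ∎

The optional point $x$ changes $\|\xi_w\|_*$ by $O(N^{-1/2})$. A union bound over the $O(h^{-d})$ sites of a compact set $U\subset\{p>0\}$ gives the following. If $N/L\to\infty$, then w.h.p.
$$\sup_U|f-p_h|\le C_1h\eta,\qquad\sup_U\|\nabla f-\nabla p_h\|\le C_1\eta,\tag{S1}$$
where $C_1$ depends only on $K$ and an upper bound on $p$. If only $N\to\infty$, then w.h.p. $\sup_U|f-p_h|\le CLh\sigma$.

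On compact sets, $p_h-p=O(h^2)$ and $\nabla p_h-\nabla p=O(h)$. If $p\in C^4$, the first two derivatives of $p_h-p$ are $O(h^2)$.

### Technical Lemmas for Proposition 3

In this part we assume the hypotheses of Proposition 3. We fix a site $w$ of $U$ and omit the subscript $w$. All estimates are uniform in $w$.

**Lemma S2** (Semiconcavity). *Let $u^\circ\in\mathbb B$ satisfy $\|\nabla P(u^\circ)\|\le\sqrt L$. Then $\nabla^2P\preceq I$ on the convex hull $D$ of $\{u\in\mathbb B:P(u)\ge P(u^\circ)-L\}$.*

*Proof.* We have $\nabla^2P=(h/\sigma)\nabla^2p_h$. Under (c1), $h/\sigma\to0$, and the claim follows.

Under (c2), $h^2\le C\eta$ and $\eta\le\sqrt{hL}$. Put $g:=p(z)-p$, which is non-negative near $U$. For a unit vector $e$ and small $r>0$,
$$0\le g(y+re)+g(y-re)\le2g(y)+r^2e^\top\nabla^2g(y)e+Cr^4.$$
Taking $r=cg(y)^{1/4}$, or $r\to0$ if $g(y)=0$, gives
$$\nabla^2p\preceq C\sqrt g\,I.\tag{S2}$$

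At $w+hu^\circ$ we have $\|\nabla p\|\le C\eta$, so $g\le C\eta^{1/\theta}$ there by (4). Since $p_h-p$ varies by $O(h^3)$ on $B(w,Rh)$, every $u$ in the set defining $D$ satisfies
$$g(w+hu)\le C\eta^{1/\theta}+Lh\sigma+Ch^3\le C\eta^{1/\theta}.$$
Here we used $Lh\sigma+h^3\le C\sqrt L\,\eta^{3/2}$ and $1/\theta\le4/3$.

Let $\bar g$ be the maximum of $g$ on $w+hD$. By (S2), $g+C\sqrt{\bar g}\,\|\cdot-w\|^2$ is convex there. Hence $\bar g\le C\eta^{1/\theta}+Ch^2\sqrt{\bar g}$, which yields $\bar g\le C\eta^{1/\theta}$. Using (S2) again and $h/\sigma\le C\sqrt{L/\eta}$, we obtain on $D$
$$\nabla^2P\preceq C\sqrt L\,\eta^{(1/\theta-1)/2}I=o(1)\,I.\qquad∎$$

Given $A\ge1$ and $\kappa\in(0,1)$, call $w$ *good* if

- $\|\xi\|_*\le A$, and
- $\|\nabla F\|\ge\kappa$ on some shell $\{a\le\|u\|\le a+\kappa\}$ with $[a,a+\kappa]\subseteq[2r_0,3r_0]$.

Goodness depends only on the data in $B(w,(R+1)h)$.

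**Lemma S3.** *For every $\epsilon_0>0$ there are $A$ and $\kappa$, depending only on $\epsilon_0,K,p,U$, such that $w$ is good with probability at least $1-\epsilon_0$.*

*Proof.* By Lemma S1, choose $A$ with $\Pr(\|\xi\|_*>A)\le\epsilon_0/2$. If $\|\xi\|_*\le A$, every point of $\mathbb B$ with $\|\nabla F\|<\kappa$ lies in the deterministic set $Q:=\{u\in\mathbb B:\|\nabla P(u)\|\le A+1\}$.

For $u,u'\in Q$, apply Lemma S2 at the point with the smaller value of $P$. This gives $\langle\nabla P(u)-\nabla P(u'),u-u'\rangle\le\|u-u'\|^2$. The map $\Phi(u):=2u-\nabla P(u)$ therefore satisfies
$$\|u-u'\|\le\|\Phi(u)-\Phi(u')\|,\qquad\|\nabla P(u)-\nabla P(u')\|\le3\|\Phi(u)-\Phi(u')\|.$$
As $\Phi(Q)$ is bounded, $Q$ splits into at most $C\kappa^{-d}$ pieces of diameter at most $\kappa$, on each of which $\nabla P$ varies by at most $3\kappa$.

Fix a point $u_i$ in each piece. If $\|\xi\|_*\le A$ and the piece contains a point with $\|\nabla F\|<\kappa$, then
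$$\|\nabla\xi(u_i)+\nabla P(u_i)\|\le(A+4)\kappa.\tag{S3}$$
The vector $\nabla\xi(u_i)$ has jumps of size $O(N^{-1/2})$ and covariance $p(w)\int(\partial_1K)^2\,I+o(1)$. By the central limit theorem, (S3) has probability at most $C\kappa^d+o(1)$. This bound is uniform in $w$, $u_i$, and $\nabla P(u_i)$, as one sees by passing to subsequences.

The expected number of pieces satisfying (S3) is thus at most $C+o(1)$, with $C$ independent of $\kappa$. The interval $[2r_0,3r_0]$ accommodates at least $1/\kappa$ consecutive shells, and each piece meets at most three of them. By Markov's inequality, all the shells are met with probability at most $C\kappa+o(1)$. Take $\kappa$ small. ∎

We say that the sequence makes a *$G$-passage* at $w$ if $y_1\notin B(w,Rh)$ and some iterate $q$ in the cell of $w$ satisfies $F(q)-F_0\le G$. Here $q$ is written in local coordinates, and $F_0$ is the value of $F$ at the first iterate in $\mathbb B$.

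The next lemma turns such a passage into a trap by adding data. The difficulty is that the added points might deflect the path before capturing it.

**Lemma S4** (Trap insertion). *There are a constant $C_*$ and a finite family $\mathcal B$ of balls in $\mathbb B$, depending only on $K,A,\kappa$, with the following property. Let $1\le G\le\sqrt L/2$, $G^4=o(N)$, and $M:=C_*G$. Suppose that $w$ is good and that the sequence makes a $G$-passage at $w$. Then there is a ball in $\mathcal B$ such that, if an independent Poisson process of intensity $M\sqrt N$ on that ball (in local coordinates) is added to the data, the new sequence converges to a point of $\mathbb B$ with conditional probability at least $1/2$.*

*Proof.* **Step 1: Basic inequalities.** The steps before $q$ that start in $\mathbb B$ have total length at least $2$. By (2), one of them starts at a point $u^\circ$ with $\|\nabla F(u^\circ)\|\le G$. Lemma S2 applies at $u^\circ$, and its set $D$ contains $\{u\in\mathbb B:F(u)\ge F_0-L/2\}$.

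The function $F-(A+1)\|u\|^2/2$ is concave on $D$. With $A_1:=2(A+1)R^2$, all $u,u'\in D$ therefore satisfy
$$\langle\nabla F(u),u-u'\rangle\le F(u)-F(u')+A_1,\tag{S4}$$
$$\langle\nabla F(u)-\nabla F(u'),u-u'\rangle\le(A+1)\|u-u'\|^2.\tag{S5}$$
Let $F^*:=\max_{\mathbb B}F$. Taking $u=u^\circ$ in (S4) gives $F^*-F_0\le CG$.

Parametrize the path as $u(\tau)$, giving step $t$ the duration $1/(\sqrt N\check f(y_t))$. Its velocity is then $\nabla F$ at the preceding iterate. On $\mathbb B$ we have $F\ge c\sqrt N$, so steps last $O(N^{-1/2})$. The norm and the Lipschitz constant of $\nabla F$ on $\mathbb B$ are at most $C(G+h^2\sqrt N)=o(N^{1/4})$. Hence $F$ and $\nabla F$ change by $o(1)$ during one step. Together with (2), this shows that whenever $\|u(\tau)\|\le R-2$,
$$\dot u(\tau)=\nabla F(u(\tau))+o(1),\qquad F(u(\tilde\tau))\ge F(u(\tau))-1\quad(\tilde\tau\ge\tau).\tag{S6}$$
At such times $F(u)\ge F_0$. So for every $u'\in D$,
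$$\tfrac12\tfrac d{d\tau}\|u-u'\|^2\le F(u)-F(u')+A_1+1.\tag{S7}$$

**Step 2: A sphere that the path crosses cleanly.** Put $T_0:=18r_0^2+8(A_1+4)/\kappa^2$ and $k_0:=\lceil24T_0/\kappa\rceil$. Define $\delta_0:=\kappa/4$ and $\delta_{k+1}:=c_*\delta_k^6$, where $c_*\le1/10$ is chosen in Step 3.

We claim that there are $o\in\{0,q\}$, $\rho\in[2r_0,5r_0]$, and $k\le k_0$ with the following property. If $\tau_1$ and $\tau_2$ are the first times at which $\|u-o\|$ equals $\rho+\delta_{k+1}$ and $\rho-\delta_k$, then
$$\tau_2-\tau_1\le T_0,\qquad\|u-o\|\le\rho+2\delta_{k+1}\ \text{ on }[\tau_1,\tau_2].\tag{S8}$$
Let $\tau_0$ be the first time at which $\|u-q\|=4r_0$.

*Case I: $F(q)-F(u(\tau_0))\ge A_1+3$.* By (S6) and (S7), $\frac12\frac d{d\tau}\|u-q\|^2\le-1$ whenever $\tau\le\tau_0$ and $\|u-q\|\le6r_0$. Thus (S8) holds with $o=q$, $\rho=5r_0$, and $k=0$.

*Case II: $F(q)-F(u(\tau_0))<A_1+3$.* Take $o=0$, and let $[a,a+\kappa]$ be the shell given by goodness. The steps before $q$ that meet this shell start after $\tau_0$ and have speed at least $\kappa/2$. They raise $F$ by at most $A_1+4$ in total. By (2), their total length and total duration are at most $T_0$.

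Consider $\min\{\|u\|,a+\kappa\}$ until it first equals $a$. Let its excursions above its running minimum have base levels $a_i$ and heights $H_i$, so that $\sum_iH_i\le T_0$.

Suppose that the second part of (S8) fails for some $\rho\in[a+\kappa/4,a+\kappa/2]$ and some $k$. Then some excursion satisfies
$$H_i>\delta_{k+1},\qquad a_i-\delta_{k+1}\le\rho\le a_i+\min\{\delta_k,H_i\}.$$
The measures of the sets of failing $\rho$, summed over all $k$, are therefore at most
$$2\sum_i\ \sum_{k:\,\delta_{k+1}<H_i}\min\{\delta_k,H_i\}\le6T_0<(k_0+1)\kappa/4.$$
So the second part of (S8) holds for some $\rho$ and some $k\le k_0$. The path then stays in the shell during $[\tau_1,\tau_2]$, which gives the first part.

**Step 3: The new path enters the ball.** Write $\delta':=\delta_k$, $\delta:=\delta_{k+1}$, and $\delta_*:=\delta_{k_0+1}/(100\sqrt d)$. Round $o$ and $\rho$ to $o'\in\delta_*\mathbb Z^d$ and $\rho'\in\delta_*\mathbb Z$. We add the points on $B(o',\rho'-1)$. The finitely many balls that can arise in this way form $\mathcal B$.

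Define the depth of a point by $\operatorname{dep}(v):=\rho'-\|v-o'\|$. Let $\tau'\in[\tau_1,\tau_2]$ be the first time at which $u$ has depth zero, and put $q':=u(\tau_2)$. By (S8),
$$\operatorname{dep}(u)\ge-3\delta\ \text{ on }[\tau',\tau_2],\qquad\operatorname{dep}(q')\ge\delta'/2.$$

With probability tending to one, the number of added points $\zeta_i$ is at most twice its mean, and every cube of the grid $\delta_*\mathbb Z^d$ inside the ball receives at least half its mean. Assume this, and put
$$\Psi(v):=N^{-1/2}\sum_iK(v-\zeta_i),\qquad\tilde F:=F+\Psi.$$
Then $\|\Psi\|_*\le CM=o(N^{1/4})$, so the new path $v(\tau)$ satisfies (S6) with $\tilde F$ in place of $F$. It agrees with $u$ until $\tau'$. Afterwards $F(v)\ge F_0-CM\ge F_0-L/2$, so $v\in D$ while $v\in\mathbb B$.

Suppose $\operatorname{dep}(v)\le\delta$, and let $\nu$ be the unit vector from $v$ to $o'$. The vector $\nabla\Psi(v)$ is a non-negative combination of those $\zeta_i-v$ that have length less than one. Let $\varphi$ be the sum of the coefficients. Each of these vectors satisfies $\langle\zeta_i-v,\nu\rangle\ge1-\delta$, and hence $\|\zeta_i-v-\nu\|\le\sqrt{2\delta}$. Also, $\langle\nu,v-u'\rangle\le\operatorname{dep}(v)-\operatorname{dep}(u')$ for every $u'$. For small $c_*$ it follows that
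$$\langle\nabla\Psi(v),v-q'\rangle\le-\tfrac14\delta'\varphi,\qquad\langle\nabla\Psi(v),v-u\rangle\le C\sqrt\delta\,\varphi.\tag{S9}$$

Let $\tau''$ be the first time in $[\tau',\tau_2]$ at which $\operatorname{dep}(v)=\delta$ or $\|v-u\|=\delta'/4$. Put $\tau''=\tau_2$ if there is no such time. In the rest of this step, constants depend only on $A,R,T_0$.

Integrating (S7), with $u'$ a maximizer of $F$ on $\mathbb B$, gives $\int_{\tau'}^{\tau_2}(F^*-F(u))\,d\tau\le C$. On $[\tau',\tau'']$, inequalities (S4), (S6), and (S9) give
$$\tfrac12\tfrac d{d\tau}\|v-q'\|^2\le F^*-F(u)+A_1+2-\tfrac14\delta'\varphi.$$
Thus $\int_{\tau'}^{\tau''}\varphi\,d\tau\le C/\delta'$, however large $M$ is. By (S5) and (S9),
$$\tfrac12\tfrac d{d\tau}\|v-u\|^2\le(A+1)\|v-u\|^2+C\sqrt\delta\,\varphi+o(1).$$
Gronwall's inequality yields, on $[\tau',\tau'']$,
$$\|v-u\|^2\le C\sqrt\delta/\delta'+o(1)=C\sqrt{c_*}\,\delta'^2+o(1).$$
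Choose $c_*$ so that this is less than $(\delta'/4)^2$. If $\tau''=\tau_2$, then $\operatorname{dep}(v(\tau_2))\ge\delta'/4>\delta$, contrary to the definition of $\tau''$. Hence $\operatorname{dep}(v(\tau''))=\delta$.

**Step 4: The new path cannot leave.** Consider the last interval before $\tau''$ on which the depth of $v$ goes from $\delta/2$ to $\delta$. During this interval, the ball $B(v+(1-\delta/4)\nu,\delta/8)$ lies in $B(o',\rho'-1)$, contains a grid cube, and is within $1-\delta/8$ of $v$. Hence $\varphi\ge cM$. By (S4) and (S9),
$$2R\|\nabla\tilde F(v)\|\ge\langle\nabla\tilde F(v),q'-v\rangle\ge cM-CG.$$
Here $c$ and $C$ do not depend on $C_*$.

For large $C_*$, the increase of $\tilde F$ over this interval is therefore at least $\frac12\int\|\nabla\tilde F(v)\|\,\|\dot v\|\,d\tau\ge cM\delta$, which exceeds $F^*-F_0+2$. So $\tilde F(v)>F^*$ at all later times. On the sphere of depth zero, however, $\tilde F=F\le F^*$. The path thus remains in $B(o',\rho')\subset\mathbb B$. ∎

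### Proof of Proposition 3

Declare good every site that is not a site of $U$. Put $k:=\lfloor\delta_n/(\sqrt d\,h)\rfloor\ge ch^{-1/2}$.

Goodness has a finite range of dependence. So among $k$ given sites, at least half fail to be good with probability at most $2^k\epsilon_0^{ck}$. There are at most $Ch^{-d}3^{dk}$ self-avoiding lattice paths with $k$ sites that start at a site of $U$. Choose $\epsilon_0$ in Lemma S3 so small that w.h.p. each of these paths contains at least $k/2$ good sites. Let $\mathcal E$ be the event that this holds and that indices $s<t$ as in the proposition exist. We show $\Pr(\mathcal E)\to0$.

**Many passages.** Work on $\mathcal E$. Let $m(w)$ be the least number of good sites on a lattice path from the cells of $y_1,\dots,y_s$ to $w$. This function changes by at most one between adjacent sites. It is at most one at the cells of $y_1,\dots,y_s$, and at least $k/2$ at the cell of $y_t$.

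For $2\le j\le k/2$, let $t_j\in(s,t]$ be the first index whose cell $w_j$ has $m(w_j)=j$. The site $w_j$ is a site of $U$, and it is good because $m$ increases on entering it.

Let $R':=\lceil R\rceil+1$. For $j\ge R'+2$, no iterate before $t_{j-R'}$ lies in $B(w_j,Rh)$. By (5),
$$\sum_j\sqrt N\{f(y_{t_j})-f(y_{t_{j-R'}})\}\le R'G_n\delta_n/h\le CG_nk.$$
Consequently the sequence makes a $G$-passage, with $G:=CG_n$, at $k/6$ or more distinct good sites. For small $c_0$, Lemma S4 applies at each of them.

**Change of measure.** Let $\mathcal T_w:=\{\bar y\in B(w,Rh)\}$. Since there is only one limit, $\sum_w\Pr(\mathcal T_w)\le C$.

For $B\in\mathcal B$, let $\mathcal L_{w,B}$ be the likelihood ratio of the augmented Poisson process with respect to the original one. Put $r(u):=M/(\sqrt Np(w+hu))=o(1)$. Then
$$\mathbb E\mathcal L_{w,B}^{4d}=\exp\int_BNp(w+hu)\{(1+r)^{4d}-1-4dr\}\,du\le e^{CM^2}\le h^{-Cc_0^2}.$$
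Lemma S4 and Hölder's inequality now give
$$\frac k{12}\Pr(\mathcal E)\le\sum_{w,B}\mathbb E[\mathcal L_{w,B}\mathbb 1_{\mathcal T_w}]\le\Big(\sum_{w,B}\Pr(\mathcal T_w)\Big)^{1-\frac1{4d}}\Big(\sum_{w,B}\mathbb E\mathcal L_{w,B}^{4d}\Big)^{\frac1{4d}}\le Ch^{-\frac14-Cc_0^2}.$$
Since $k\ge ch^{-1/2}$, a small enough $c_0$ gives $\Pr(\mathcal E)\to0$. ∎

### Technical Lemma for Proposition 4

We first study a homogeneous model with a strong drift. Write $u=(u_1,v)\in\mathbb R\times\mathbb R^{d-1}$, and let $e_1$ be the first basis vector. Fix $b\in[2,4]$ and $\Gamma,\Lambda>0$. Let $\mu$ be the law of a Poisson process of intensity $\Lambda$ on the slab $\{|u_1|<b/2\}$.

For a configuration $\omega$ in the slab, let $\omega-v$ be its translate by $(0,-v)$, and put
$$Z_\omega(u):=N^{-1/2}\Big\{\sum_{\zeta\in\omega}K(u-\zeta)-\Lambda\int_{|\zeta_1|<b/2}K(u-\zeta)\,d\zeta\Big\}.$$
Call $\omega$ *calm* if the norm and the Lipschitz constant of $\nabla Z_\omega$ are at most $\epsilon_1\Gamma$ on $[-4,4]\times\{\|v\|\le2\}$. Here $\epsilon_1>0$ is small and depends only on $d$.

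For calm $\omega,\omega'$, follow the vector field
$$\Gamma e_1+\nabla Z_\omega(u)+\nabla Z_{\omega'}(u-be_1)$$
from the origin to the plane $u_1=b$. Let $V_0(\omega,\omega')$ be the final value of $v$. Put
$$\chi(\omega'):=\min\big\{1,\inf\{\|v\|:\omega'-v\text{ is not calm}\}\big\}.$$
Define $V(\omega,\omega'):=\chi(\omega')V_0(\omega,\omega')$ if both configurations are calm, and $V(\omega,\omega'):=0$ otherwise.

**Lemma S5** (Loss of memory). *Let $\omega_1,\omega_2,\dots$ be i.i.d. with law $\mu$ and independent of $(v_0,\omega_0)$. Define $v_{i+1}:=v_i+V(\omega_i-v_i,\omega_{i+1}-v_i)$. Then $\|\mathbb E(v_{m+1}-v_m)\|\le2^{-m}$.*

*Proof.* We may assume $d\ge2$. The curve defining $V_0$ is a graph over $u_1$. It solves a differential equation whose right-hand side has norm and Lipschitz constant at most $C\epsilon_1$. Thus $\|V_0\|\le C\epsilon_1$, and by Gronwall's inequality $v\mapsto V_0(\omega,\omega'-v)$ is $C\epsilon_1$-Lipschitz on the set where it is defined.

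The function $v\mapsto\chi(\omega'-v)$ is $1$-Lipschitz and vanishes where $\omega'-v$ is not calm. So for all $\omega,\omega'$, the map $v\mapsto V(\omega,\omega'-v)$ is bounded by $C\epsilon_1$ and is $C\epsilon_1$-Lipschitz on $\mathbb R^{d-1}$. For small $\epsilon_1$,
$$\Theta(v):=v+V(\omega,\omega'-v)$$
is a bi-Lipschitz bijection with $\|\Theta(v)-v\|\le1$ and Jacobian at most $2$.

The configurations $\omega_i-v_i$ form a Markov chain. Its transition operator is $\mathcal P\psi(\omega):=\mathbb E\psi(\omega'-V(\omega,\omega'))$, where $\omega'\sim\mu$. Let $B_r$ be the centered ball of radius $r$ in $\mathbb R^{d-1}$. For $\psi\ge0$, translation invariance and a change of variables give
$$|B_r|\,\mathcal P\psi(\omega)=\mathbb E\int_{B_r}\psi(\omega'-\Theta(v))\,dv\ge\frac12\,\mathbb E\int_{B_{r-1}}\psi(\omega'-v)\,dv=\frac{|B_{r-1}|}2\int\psi\,d\mu.$$
Letting $r\to\infty$ shows that $\mathcal P(\omega,\cdot)-\mu/2$ is a positive measure of mass $1/2$.

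Call a function of $\omega$ *odd* if it changes sign under the reflection $v\mapsto-v$. Since $K$ is radial, $\mathcal P$ preserves oddness. Bounded odd functions have $\mu$-mean zero, so $\mathcal P$ reduces their supremum norm by at least a factor of two.

The function $\psi(\omega):=\mathbb EV(\omega,\omega')$ is odd and bounded by one. As $\mathbb E(v_{m+1}-v_m)=\mathbb E\,\mathcal P^m\psi(\omega_0-v_0)$, the lemma follows. ∎

### Proof of Proposition 4

Let $\beta\in(0,1/2)$, to be chosen at the end. Constants below do not depend on $\beta$.

The curve $\gamma([0,T])$ has length $S\le CL$. Put $J:=\lfloor S/(3h)\rfloor$. For $0\le j\le J+2$, let $z_j$ be the point of the gradient line at arc length $3jh$, and put $\ell_j:=p(z_j)$. Since $\eta=h^{o(1)}$, the gradient $\nabla p$ has relative variation $o(1)$ on $B(z_j,2h^\beta)$, and its norm there is at least $(1-o(1))\epsilon\eta$.

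Let $Y_j$ be the first point of the path at which $p=\ell_j$, if there is one. Thus $Y_0=x$. *Piece $j$* is the part of the path from $Y_j$ to $Y_{j+1}$, or all of the remaining path if $Y_{j+1}$ does not exist.

**Step 1: Pieces are short.** Call a cell near the gradient line *rough* if $\|\nabla f-\nabla p_h\|>\epsilon\eta/8$ somewhere on it. By Lemma S1, this has probability at most $Ch^c$. The dependence has finite range, and $h^{-d}(CL^dh^c)^k\to0$ for a large fixed $k$. So there is a constant $m_0$ such that w.h.p. no ball of radius $Lh$ near the line meets more than $m_0$ rough cells. Let $\mathcal G$ be this event, intersected with (S1) for $U=\{p\ge p(x)/2\}$.

On $\mathcal G$, suppose that $\|Y_j-z_j\|\le h^\beta$, and follow piece $j$ while it stays in $B(Y_j,Lh)$. By (S1) and $p\le\ell_{j+1}$, the KDE increases by at most $Ch\|\nabla p(Y_j)\|$. Outside rough cells, $\|\nabla f\|\ge\|\nabla p(Y_j)\|/2$. By (2), the steps that start outside rough cells have total length at most $Ch$.

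The distances from $Y_j$ attained on the other steps form a set of measure at most $m_0(\sqrt d+2)h$. Hence there is a constant $C_2\ge5$ such that
$$\text{piece }j\text{ lies in }B(Y_j,C_2h).\tag{S10}$$

**Step 2: A filtration.** Let $\mathcal A_j$ be the event that $Y_0,\dots,Y_j$ exist, that $\|Y_i-z_i\|\le h^\beta$ for $i\le j$, and that (S10) holds for the pieces $i<j$. Let $\mathcal F_j$ be generated by the data in $\{p<\ell_{j+1}\}$.

On $\mathcal A_j$, the $h$-neighborhood of each piece $i<j$ lies in $\{p<\ell_{i+2}\}$. Running the algorithm on the data in $\{p<\ell_{j+1}\}$ alone therefore decides whether $\mathcal A_j$ holds, and if so gives the same path up to $Y_j$. Thus $\mathcal A_j\in\mathcal F_j$, and $Y_j$ is $\mathcal F_j$-measurable on $\mathcal A_j$.

Put $W:=\nabla p/\|\nabla p\|^2$. For $j<J$, define
$$E_j:=Y_{j+1}-Y_j-(\ell_{j+1}-\ell_j)W(Y_j)$$
if $\mathcal A_j$ holds, $Y_{j+1}$ exists, and (S10) holds. Otherwise put $E_j:=0$. Then $E_j$ is $\mathcal F_{j+1}$-measurable, and $\|E_j\|\le Ch$.

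**Step 3: Comparison with the homogeneous model.** Let $m:=\lfloor L/60\rfloor$ and $j+m+2<J$. Condition on $\mathcal F_j$, and assume $\mathcal A_j$. Put
$$e_1:=\frac{\nabla p(Y_j)}{\|\nabla p(Y_j)\|},\qquad\Gamma:=\frac{\|\nabla p(Y_j)\|}\sigma\ge\frac\epsilon2\sqrt L,\qquad b:=\frac{\ell_{j+1}-\ell_j}{h\|\nabla p(Y_j)\|}=3+o(1).$$
Use the coordinates $y=Y_j+h(u+2be_1)$. For $\|u\|\le2L^2$ and $-1\le i\le m+1$, Taylor's formula shows that the level set $\{p=\ell_{j+2+i}\}$ is within $h^{1-o(1)}$ of the plane $u_1=ib$. The box
$$\{-b/2<u_1<(m+3/2)b,\ \|v\|<L^2\}$$
therefore lies in $\{p>\ell_{j+1}\}$, and the conditioning does not affect its data.

By thinning, split the data in the box into two independent Poisson processes. The first is homogeneous with intensity $\Lambda:=N(p(Y_j)-ChL^2)$, and the remainder has intensity at most $CNhL^2$. Extend the homogeneous part independently outside the box. Let $\omega_i$ be its restriction to $\{|u_1-ib|<b/2\}$, translated by $-ibe_1$.

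Let $v_0$ be the $v$-coordinate of $Y_{j+2}$ on $\mathcal A_{j+2}$, and zero otherwise. As in Step 2, the event $\mathcal A_{j+2}$ and the vector $v_0$ do not depend on the data in the box with $u_1>b/2$. So they and $\omega_0$ are jointly independent of $\omega_1,\omega_2,\dots$. Define $v_i$ as in Lemma S5, and put $I_j:=h\,(0,v_{m+1}-v_m)\,\mathbb 1_{\mathcal A_{j+2}}$. That lemma gives
$$\|\mathbb E[I_j\mid\mathcal F_j]\|\le h2^{-m}.\tag{S11}$$

By Lemma S1 and a union bound, the following hold with conditional probability at least $1-h^c$:

- $\omega_i-v$ is calm for all $0\le i\le m+1$ and $\|v\|\le L^2$;
- at points of the box at distance at least one from its boundary,
$$\nabla f/\sigma=\Gamma e_1+\sum_i\nabla Z_{\omega_i}(u-ibe_1)+O(h^{1/3}).$$

For the second statement, note that $\nabla p_h/\sigma=\Gamma e_1+O(hL^2/\sigma)$, and that the centered contribution of the remainder process is $O(L\sqrt{hL^2})$.

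Assume these two statements and $\mathcal A_{j+2}$. The cutoff $\chi$ then equals one along the chain. So $(ib,v_i)$, $0\le i\le m+1$, are successive points of an integral curve of the homogeneous field.

The MS path after $Y_{j+2}$ has steps of length $O(h)$ in these coordinates. It cannot converge in this region, where $\nabla f\ne0$. It is thus a graph over $u_1$ that solves the same differential equation as the integral curve, up to an error $O(h^{1/3})$. That equation has Lipschitz constant at most one. By Gronwall's inequality, the two curves stay within $Ch^{1/3}e^{4m}\le h^{1/4}$ of each other until $Y_{j+m+3}$.

Also, $(\ell_{k+1}-\ell_k)W(Y_k)=hbe_1+O(h^{2-o(1)})$ for $k=j+m+2$. If $\mathcal A_{j+m+2}$ holds too, we conclude that $\|E_{j+m+2}-I_j\|\le Ch^{5/4}$. If $\mathcal A_{j+2}$ fails, both vectors vanish. Combining these facts with (S11),
$$\mathbb E\big\|\mathbb E[E_{j+m+2}\mid\mathcal F_j]\big\|\le Ch^{1+c}+Ch\Pr(\mathcal A_{j+2}\setminus\mathcal A_{j+m+2}).\tag{S12}$$

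**Step 4: Summation.** The events $\mathcal A_j$ decrease, so the probabilities in (S12) sum over $j$ to at most $m$.

In each residue class of $j$ modulo $m+3$, the vectors $E_{j+m+2}-\mathbb E[E_{j+m+2}\mid\mathcal F_j]$ are martingale differences bounded by $Ch$. Doob's inequality, (S12), and $Jh\le CL$ give
$$\mathbb E\max_{k<J}\Big\|\sum_{j\le k}E_j\Big\|\le C\big(mh\sqrt J+Jh^{1+c}+mh\big)\le h^{c_1}$$
for some $c_1\in(0,1)$ independent of $\beta$. So w.h.p. this maximum is at most $h^{c_1/2}$ and $\mathcal G$ holds. Work on this event, and take $\beta:=c_1/4$.

Suppose that $\mathcal A_k$ holds with $k<J$. If $Y_{k+1}$ does not exist, the rest of the path stays in $B(Y_k,C_2h)$ by (S10).

If $Y_{k+1}$ exists, we use $z_{j+1}-z_j=(\ell_{j+1}-\ell_j)W(z_j)+O(h^{2-o(1)})$ and $\|\nabla W\|\le C\|\nabla p\|^{-2}$ to obtain
$$\|Y_{k+1}-z_{k+1}\|\le2h^{c_1/2}+C\sum_{j\le k}\frac{\ell_{j+1}-\ell_j}{\|\nabla p(z_j)\|^2}\,\|Y_j-z_j\|.$$
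Since $dp=\|\nabla p\|^2d\tau$ along $\gamma$, the coefficients sum to at most $CT=o(L)$. The discrete Gronwall inequality gives $\|Y_{k+1}-z_{k+1}\|\le2h^{c_1/2}e^{CT}<h^\beta$. So $\mathcal A_{k+1}$ holds.

By induction, (d1) or (d2) holds with $2h^\beta$ in place of $h^\beta$. Halving $\beta$ completes the proof. ∎

### Proof of Proposition 5

Here $\eta\le h^2/\sqrt\lambda$. Put $\mu_2:=\int u_1^2K(u)\,du$. By (S1) and Taylor's formula, w.h.p. every critical point $y$ of $f$ near $z$ satisfies
$$\big\|\nabla p(y)+\tfrac12\mu_2h^2\nabla\Delta p(y)\big\|\le C_1h^2/\sqrt\lambda+O(h^3).$$
So the nearest point $y'\in\mathcal M$ satisfies $\|y-y'\|=O(h^2)$.

For a unit vector $e$ tangent to $\mathcal M$ at $y'$, we have $\nabla^2p(y')e=0$, and hence $\langle\nabla p(y),e\rangle=O(h^4)$. It follows that
$$|\langle\nabla\Delta p(y'),e\rangle|\le\frac{2C_1}{\mu_2\sqrt\lambda}+O(h).$$
With $C_0:=2C_1/\mu_2$, this cannot hold for all such $e$ when $y$ is in a small enough neighborhood of $z$. ∎

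### Proof of Theorem 1

The hypotheses give $L\asymp\log n$, $\eta\to0$, $\eta=h^{o(1)}$, and (c1). Let $c_0$ be the constant of Proposition 3 for $U=U_0=\{p\ge p(x)/2\}$, and put $\epsilon:=c_0/15$. Let $T$ be the first time at which $\|\nabla p(\gamma(T))\|\le\epsilon\eta$. It is finite by (3).

If $x$ is a critical point, then $T=0$, and (d2) holds with $s=1$ and any $\beta$. Otherwise $T\to\infty$, and
$$\frac T2(\epsilon\eta)^2\le\int_{T/2}^\infty\|\nabla p(\gamma)\|^2d\tau\to0.$$
Under (a1), this gives $T=o(\eta^{-2})=o(L)$. Under (a2), the same argument applied to $\int\|\nabla p(\gamma)\|\,d\tau<\infty$ gives $T=o(\eta^{-1})=o(L)$. So Proposition 4 applies.

We claim that, w.h.p., (d2) implies $\|\bar y-\gamma(T)\|\le\delta:=\eta^2$. Suppose not, and let $y_t$ be the first iterate after $y_s$ outside $B(\gamma(T),\delta)$. On $B(\gamma(T),2\delta)$ we have $\|\nabla p\|\le2\epsilon\eta$. By (S1) and the ascent property,
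$$f(y_t)-f(y_s)\le3\epsilon\eta\delta,\qquad p(y_t)\ge p(\gamma(T))-o(\eta\delta).$$

Suppose that $\|y_t-y_r\|<\delta/5$ for some $r\le s$. Take $\tau\le T$ with $\|y_r-\gamma(\tau)\|\le h^\beta$. Then
$$p(\gamma(\tau))\ge p(\gamma(T))-(\tfrac25+o(1))\epsilon\eta\delta.$$
On the other hand, $\|\gamma(\tau)-\gamma(T)\|\ge3\delta/4$, and the slope along $\gamma$ is at least $\epsilon\eta$ before time $T$. So $p(\gamma(\tau))\le p(\gamma(T))-\frac34\epsilon\eta\delta$, a contradiction.

Thus (5) holds with $\delta_n=\delta/5$ and $G_n=c_0\sqrt L$. Proposition 3 excludes this w.h.p., which proves the claim.

In both cases (d1) and (d2), the limit $\bar y$ is therefore within $o(1)$ of the gradient line. This settles the case of a critical $x$. Otherwise, $\|\nabla p\|$ is bounded away from zero on $\gamma([0,T'])$ for each fixed $T'$, whereas $\nabla p(\bar y)=o(1)$ by Proposition 1 and (S1). Hence $\bar y$ is w.h.p. within $o(1)$ of $\gamma([T',\infty))$. Letting $T'\to\infty$ proves the theorem. ∎

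### Proof of Theorem 2

Proposition 2 shows that (b2) implies (b3).

**(b1) implies (b2).** We have $L\asymp\log n$, $\eta\to0$, and $h^2=o(\eta)$. Let $U_0:=\{p\ge p(x)/2\}$, and let $U$ be a small closed ball around $z$. By passing to subsequences, we may assume that either $nh^{d+3}\le1$ or $nh^{d+3}\ge1$ for all $n$. Then (c1) or (c2) holds.

By (S1), there is a constant $C_3$ such that w.h.p., on $\{p\ge p(x)/4\}$,
$$|f-p|\le C(h\eta+h^2)=o(\eta),\qquad\|\nabla f-\nabla p\|\le C_3\eta.$$
The ascent property then keeps all iterates in $U_0$. The step sizes $h^2/\check f(y_t)$ are $O(h^2)$ and have an infinite sum.

Fix $\delta>0$ with $B(z,2\delta)\subseteq U$, and put $g:=p(z)-p$. Suppose that $y_t\in B(z,\delta)$ and $\|\nabla p(y_t)\|\ge4C_3\eta$. Then Taylor's formula gives
$$g(y_t)-g(y_{t+1})\ge\tfrac12\|\nabla p(y_t)\|\,\|y_{t+1}-y_t\|.$$
As in [15], inequality (4) and the concavity of $r\mapsto r^{1-\theta}$ turn this into
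$$\|y_{t+1}-y_t\|\le C_4\{g(y_t)^{1-\theta}-g(y_{t+1})^{1-\theta}\}.\tag{S13}$$

Choose a fixed $T$ with $\|\gamma(T)-z\|+C_4g(\gamma(T))^{1-\theta}<\delta/4$. The iteration (1) is an Euler scheme for $\gamma$ whose step sizes and gradient errors tend to zero. So the iterates follow $\gamma([0,T])$ within $o(1)$, up to an iterate within $o(1)$ of $\gamma(T)$.

From that iterate on, let $s$ be the first index with $\|\nabla p(y_s)\|<4C_3\eta$. It exists by Proposition 1. By (S13), the iterates in between lie in $B(z,\delta/2)$. By (4), $g(y_s)\le C\eta^{1/\theta}=o(\eta)$.

Suppose that the sequence later leaves $B(z,\delta)$, first at $y_t$. Then
$$f(y_t)-f(y_s)\le g(y_s)+o(\eta)=o(\eta),\qquad p(y_t)\ge p(z)-o(1).$$
If $x\ne z$, then $p\le p(\gamma(T))<p(z)$ on $\gamma([0,T])$. If $x=z$, all of $y_1,\dots,y_s$ lie in $B(z,\delta/2)$. In either case, $y_t$ is at a fixed positive distance from $y_1,\dots,y_s$.

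Proposition 3 with $G_n=c_0\sqrt L$ excludes this w.h.p. Hence $\|\bar y-z\|\le\delta$ w.h.p.

**(b3) implies $nh^{d+2}/\log n\to\infty$.** Suppose not. Along a subsequence we then have $L\ge c\log n$ and $1/\sigma\le C\sqrt L$. Let $p$ be the standard normal density, and let $x\ne0$ be small. Its destination is $0$.

If $N$ is bounded along a further subsequence, then with probability bounded away from zero no random data point lies within $h$ of $x$. In that case $\bar y=x$, contrary to (b3).

If $N\to\infty$, take $U=U_0=B(0,1)$ and $\delta:=\|x\|/2$. W.h.p., a first iterate $y_t$ outside $B(x,\delta)$ would satisfy
$$f(y_t)-f(x)\le2\|x\|(\delta+h)+Ch^2+CLh\sigma\le G_n\sigma\delta,\qquad G_n:=1+3\|x\|/\sigma.$$
We have $G_n^4/N\le C(1/N+h^4N)\to0$, and $G_n\le c_0\sqrt L$ if $x$ is small enough. Proposition 3 with $s=1$ shows that w.h.p. $\bar y\in B(x,\delta)$. This also contradicts (b3).

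**(b3) implies $nh^{d+6}/\log n\to0$.** Suppose not. Then $nh^{d+6}\ge\lambda\log n\ge\lambda L$ along a subsequence, for some $\lambda>0$. With $e_1,e_2$ the first two basis vectors, consider the analytic density
$$p(y):=Z_k^{-1}\exp\big[-\{2+\sin(k\langle y,e_1\rangle)\}(\|y\|^2-1)^2\big].$$
The normalizing constant $Z_k$ lies between two positive numbers independent of $k$. So the constant $C_0$ of Proposition 5 can be taken independent of $k$.

The unit sphere $\mathcal M$ consists of modes, and $\|\nabla p\|\ge c\operatorname{dist}(\cdot,\mathcal M)$ near it. On $\mathcal M$,
$$\Delta p(y)=-8\{2+\sin(k\langle y,e_1\rangle)\}/Z_k.$$
Its tangential gradient at $z=e_2$ has norm $8k/Z_k$, which exceeds $C_0/\sqrt\lambda$ for large $k$. By Propositions 1 and 5, $\bar y$ is then w.h.p. outside a fixed neighborhood of $z$, whatever the initial point. This contradicts (b3) for every $x$ whose destination is $z$. ∎

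### Proof of Corollary 1

By exchangeability, the expected fraction equals
$$\int\Pr\big(\operatorname{dist}(\bar y(x),\Omega(x))>\delta\ \big|\ x_1=x\big)\,p(x)\,dx.$$
All the proofs above allow $x$ to belong to the data. So Theorem 1 makes the integrand tend to zero, and dominated convergence gives the first statement.

For the second statement, restrict the integral to the points whose destination is a mode, and use Proposition 2 and Theorem 2. ∎
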